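\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sp}{S^{+}}

\title{The Myopic Adaptivity Gap of Influence Maximization\\ under General Constraints Is Exactly $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive influence maximization with \emph{myopic feedback}, in which each seed reveals its live out-going edges before the next seed is chosen.
We allow any \emph{triggering model} of diffusion, including the independent cascade and linear threshold models, and any family of feasible seed sets.
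We prove that the \emph{adaptivity gap}, the worst-case ratio of the adaptive optimum to the non-adaptive optimum, is exactly $e$ in this setting.
The upper bound holds for the activation probability of each node separately.
The matching lower bound uses the independent cascade model on an acyclic graph and a travel budget on a tree metric.
For a cardinality constraint we do not determine the gap, but the upper bound improves the best published bound for independent cascades, $2e/(e-1)$, and we show that the gap over all triggering models lies in $[2,e]$.
Finally, one hop of feedback is the limit for a constant gap: if a seed reveals two hops and active nodes may be seeded, the gap under travel budgets is $\Omega(\log n/\log\log n)$ on $n$-node independent cascade graphs.
\end{abstract}

\section{Introduction}

In influence maximization, one chooses seed nodes in a network so that a random diffusion started from them reaches as many nodes as possible~\cite{KKT03}.
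In the adaptive version, the seeds are chosen sequentially and part of the diffusion is observed in between.
The basic question is how much these observations are worth, and the adaptivity gap measures this.

Under myopic feedback, a seed reveals only which of its out-going edges are live.
The objective is then not adaptive submodular~\cite{GK11}, and the theory of stochastic probing does not apply, because a node that is never selected still relays influence.
\citet{PC19} overcame this difficulty for the independent cascade (IC) model.
They showed that the gap under a cardinality constraint is between $e/(e-1)$ and $4$, and they asked for the right constant and for results in other diffusion models.
Their upper bound compares a policy with its \emph{random-walk policy}, which runs the policy on simulated feedback and commits to the resulting seeds.
That comparison is valid under every constraint on the seed set.
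For monotone submodular stochastic probing, the same comparison loses a factor of $2$, and $2$ is the exact gap under general constraints~\cite{BSZ19}.
It was not known whether relaying makes the gap larger than $2$, or whether the factor $4$ is needed.

We determine the exact constant (Section~\ref{sec:gap}).
In every triggering model, the random-walk policy activates each node with at least $1/e$ times the probability that the adaptive policy does (Theorem~\ref{thm:upper}).
Hence the gap is at most $e$ under every constraint.
This is optimal already in the IC model, with the constraint that the seeds can be visited within a travel budget on a tree (Theorem~\ref{thm:lower}).
So the gap for cascades is strictly larger than the gap for submodular probing.
The proof of the upper bound does not couple several copies of the diffusion.
It tracks the reverse reachable set of a single node as the seeds are removed from the graph, and shows that a potential defined on these sets is a supermartingale.

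Two further results mark the scope of the theorem.
Under a cardinality constraint, the gap over triggering models is at least $2$ (Theorem~\ref{thm:card}), so it lies in $[2,e]$.
With two hops of feedback, and with seeding of active nodes allowed, the gap under travel budgets is unbounded even in the IC model (Theorem~\ref{thm:twohop}).
We then derive approximation guarantees (Section~\ref{sec:alg}).
In particular, with a cardinality constraint, adaptive greedy is a constant approximation of the myopic optimum in every triggering model.
\citet{GK11} conjectured this for the IC model, where it was proved in~\cite{PC19}.

Our lower bound of $e$ does not apply to cardinality constraints, and the exact gap in that special case remains open.
Proofs omitted from the main text are given in full in the appendix.

\vspace{2mm}
\noindent{\bf Related Work.\ \ }
\citet{KKT03} introduced the triggering model as a common generalization of the IC and linear threshold (LT) models.
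For myopic feedback in the IC model with a cardinality constraint, \citet{DPV21} proved that non-adaptive greedy achieves $\frac12(1-\frac1e)$ of the adaptive optimum.
This bounds the gap by $2e/(e-1)\approx 3.164$, which is still the best bound reported in~\cite{AH26}.
Their argument relies on the cardinality constraint.
\citet{CPST20} compare adaptive greedy with non-adaptive greedy in general submodular diffusion models.
We are not aware of a published constant bound on the myopic gap for general triggering models.

Under \emph{full-adoption} feedback, a seed reveals its whole cascade.
The gap in that model has been studied for the IC model with a cardinality constraint~\cite{CP19,DPV23}.
For general directed graphs, \citet{AH26} prove an upper bound of $O(\log n/\log\log n)$ and a lower bound of $(3+\sqrt5)/2$.

In stochastic probing, the items are independent and an item contributes only if it is probed.
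For monotone submodular objectives the gap is $e/(e-1)$ under matroid constraints~\cite{AN16} and $2$ under prefix-closed constraints~\cite{BSZ19}.
\citet{Tang19} allows dependent items, with a bound that degrades with the dependence.
The random-walk policy is due to Gupta, Nagarajan and Singla~\cite{GNS16,GNS17}.
Reverse reachable sets come from fast algorithms for influence maximization~\cite{BBCL14}.
Our tight example shares two ingredients with that of~\cite{BSZ19}, namely probing until the first success and a constraint that forces an order.
Its new ingredient is that earlier seeds relay influence through later ones.

\section{Model and Problem Definition}
\label{sec:model}

\noindent{\bf Diffusion Model.\ \ }
A \emph{triggering instance} $G$ consists of a set $V$ of $n$ nodes and independent random sets $T_w\subseteq V\setminus\{w\}$, one for each $w\in V$, with arbitrary known distributions.
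The edge $(u,w)$ is \emph{live} if $u\in T_w$, and $\Phi$ denotes the random graph of live edges.
A seed set $S$ activates the set $\Gamma(S,\Phi)$ of nodes reachable from $S$ in $\Phi$.
We write
\[
\sigma_t(S)=\Pr[t\in\Gamma(S,\Phi)],\qquad \sigma(S)=\sum_{t\in V}\sigma_t(S).
\]
In the IC model, each $u$ belongs to $T_w$ independently with probability $p_{uw}$.
In the LT model, $|T_w|\le1$.

\vspace{2mm}
\noindent{\bf Influence Maximization Problem.\ \ }
Under myopic feedback, selecting $v$ reveals $\Phi(v)=\{w: v\in T_w\}$.
A \emph{partial realization} $\psi$ records the feedback $\psi(v)$ of each node $v$ in a set $\dom(\psi)$.
We write $\Phi\sim\psi$ if $\Phi(v)=\psi(v)$ for all $v\in\dom(\psi)$, and we consider only those $\psi$ for which this has positive probability.
Let
\[
D(\psi)=\bigcup_{v\in\dom(\psi)}\psi(v)
\]
be the set of nodes that receive a live edge directly from a seed.

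A \emph{policy} $\pi$ maps each partial realization $\psi$ either to a node outside $\dom(\psi)$ or to the decision to stop.
As in~\cite{PC19}, the node chosen may already be active.
Let $V(\pi,\Phi)$ be the final seed set, and let
\[
\sigma_t(\pi)=\Pr[t\in\Gamma(V(\pi,\Phi),\Phi)],\qquad \sigma(\pi)=\sum_{t\in V}\sigma_t(\pi).
\]
Randomized policies are mixtures of deterministic ones, so we need not treat them separately.

\begin{definition}[Constrained influence maximization]
A \emph{constraint} is a nonempty family $\cF$ of subsets of $V$.
The non-adaptive optimum $\OPT_N(G,\cF)$ is the maximum of $\sigma(S)$ over $S\in\cF$.
The adaptive optimum $\OPT_A(G,\cF)$ is the maximum of $\sigma(\pi)$ over policies with $V(\pi,\Phi)\in\cF$ almost surely.
\end{definition}

This includes cardinality, knapsack and matroid constraints.
Our upper bound also covers prefix-closed constraints on the order of selection.
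Indeed, replacing the permitted sequences by their underlying sets preserves $\OPT_N$ and cannot decrease $\OPT_A$.

Two of our lower bounds use a \emph{tree routing constraint}.
Each node of $G$ is placed at a vertex of an auxiliary tree, which has positive edge lengths and a depot.
Let $\len(S)$ be the total length of the union of the paths from the depot to the nodes of $S$.
The shortest closed tour from the depot through $S$ has length $2\len(S)$.
For a budget $B$, the constraint is $\cF=\{S:\len(S)\le B\}$, which is downward closed.
A node is excluded from seeding by placing it at distance more than $B$ from the depot.

\vspace{2mm}
\noindent{\bf Adaptivity Gap.\ \ }
The gap is defined for a class of instances and constraints.

\begin{definition}[Adaptivity gap]
The adaptivity gap of a class of pairs $(G,\cF)$ is the supremum of $\OPT_A(G,\cF)/\OPT_N(G,\cF)$ over the pairs in the class with $\OPT_N(G,\cF)>0$.
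\end{definition}

\begin{definition}[Random-walk policy~\cite{GNS16,GNS17}]
For a policy $\pi$, the non-adaptive policy $\cW(\pi)$ draws an independent copy $\Phi'$ of $\Phi$ and selects $V(\pi,\Phi')$.
Thus $\sigma_t(\cW(\pi))=\E[\sigma_t(V(\pi,\Phi'))]$.
\end{definition}

\section{Adaptivity Gap under General Constraints}
\label{sec:gap}

We first prove the upper bound, then show that it is tight, and then consider deeper feedback.

\subsection{Upper Bound on the Adaptivity Gap}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For every triggering instance $G$, every policy $\pi$ with myopic feedback and every node $t$,
\[
\sigma_t(\pi)\le e\cdot\sigma_t(\cW(\pi)).
\]
Consequently, $\OPT_A(G,\cF)\le e\cdot\OPT_N(G,\cF)$ for every constraint $\cF$.
\end{theorem}

Since the inequality holds node by node, the bound on the gap also holds for any nonnegative node weights.

\paragraph{Proof outline.}
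Fix $t$, and suppose that the policy has selected $S$ so far.
We condition each triggering set on avoiding $S$, and consider the random set of nodes that reach $t$ in the resulting graph.
To each possible value $Z$ of this set we attach two numbers.
The first, $a\in\{0,1\}$, says whether the observed feedback contains a live edge from $S$ into $Z$.
The second, $y\in[0,1]$, is the probability that an independent realization contains no such edge.
The average of $a$ is the conditional probability that $S$ activates $t$, and the average of $1-y$ is $\sigma_t(S)$ (Lemma~\ref{lem:rep}).

When a new seed is selected, the sets $Z$ that contain it disappear.
Every other $Z$ changes according to a single parameter $\beta$.
If its value $a$ was $0$, it becomes $1$ with probability $\beta$.
Its value $y$ is multiplied by $1-\beta$, and its probability is divided by $1-\beta$ (Lemma~\ref{lem:step}).
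We exhibit a nonnegative function $h(a,y)$ whose expectation shrinks by at least the factor $1-\beta$ in such a step (Lemma~\ref{lem:h}).
The average of $h$ is therefore a supermartingale (Lemma~\ref{lem:super}), and comparing its initial and final values gives the theorem.

\paragraph{The residual graph.}
We may assume that $t$ is never selected.
Otherwise, add a node $t^*$ with $T_{t^*}=\{t\}$ and take $t^*$ as the target.
It is never selected, it is active exactly when $t$ is, and it adds no information to the feedback.
All seed sets in this subsection and in Appendix~\ref{app:upper} exclude $t$.

\begin{definition}[Residual graph]
For a seed set $S$ and a node $w$, let $q_w(S)=\Pr[T_w\cap S=\emptyset]$.
Let $T_w^S$ have the law of $T_w$ conditioned on $T_w\cap S=\emptyset$ if $q_w(S)>0$, and let $T_w^S=\emptyset$ otherwise.
The \emph{residual graph} $H^S$ is the live-edge graph given by independent sets $(T_w^S)_{w\in V}$.
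Let $R^S$ be the set of nodes that reach $t$ in $H^S$, including $t$.
For $Z\subseteq V$ and a partial realization $\psi$, define
\[
\mu_S(Z)=\Pr[R^S=Z],\qquad
y_S(Z)=\prod_{w\in Z}q_w(S),\qquad
a_\psi(Z)=\I\{Z\cap D(\psi)\ne\emptyset\}.
\]
\end{definition}

No edge of $H^S$ leaves $S$, so $\mu_S(Z)=0$ whenever $Z$ meets $S$.
The next lemma expresses the adaptive and the non-adaptive activation probabilities through the same distribution $\mu_S$.

\begin{lemma}
\label{lem:rep}
For every partial realization $\psi$ with domain $S$,
\[
\Pr[t\in\Gamma(S,\Phi)\mid\Phi\sim\psi]=\sum_Z\mu_S(Z)\,a_\psi(Z),
\qquad
1-\sigma_t(S)=\sum_Z\mu_S(Z)\,y_S(Z).
\]
\end{lemma}

Now consider one more seed.

\begin{lemma}
\label{lem:step}
Let $\psi$ have domain $S$, let $v\notin S\cup\{t\}$, and let $\Sp=S\cup\{v\}$.
Let $\psi^+$ be the random extension of $\psi$ by the feedback of $v$, conditioned on $\Phi\sim\psi$.
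Put $\beta_w=\Pr[v\in T_w^S]$ and $\beta(Z)=1-\prod_{w\in Z}(1-\beta_w)$.
Then for every $Z\subseteq V$:
\begin{enumerate}
\item[(i)] $y_{\Sp}(Z)=(1-\beta(Z))\,y_S(Z)$;
\item[(ii)] if $v\notin Z$, then $(1-\beta(Z))\,\mu_{\Sp}(Z)=\mu_S(Z)$;
\item[(iii)] if $a_\psi(Z)=1$ then $a_{\psi^+}(Z)=1$, and if $a_\psi(Z)=0$ then $\Pr[a_{\psi^+}(Z)=1]=\beta(Z)$.
\end{enumerate}
\end{lemma}

\paragraph{The potential.}
For $a\in\{0,1\}$ and $y\in[0,1]$, define
\begin{equation}
\label{eq:h}
h(a,y)=
\begin{cases}
ey-1-(1-a)\ln(ey) & \text{if } y>1/e,\\
0 & \text{if } y\le 1/e.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:h}
We have $h(0,1)=e-2$.
For all $a\in\{0,1\}$ and $y,\beta\in[0,1]$, with $y'=(1-\beta)y$,
\begin{align}
h(a,y)&\ge\max\{0,\;a+ey-2\},\label{eq:hlow}\\
\beta\,h(1,y')+(1-\beta)\,h(a,y')&\le(1-\beta)\,h(a,y).\label{eq:hstep}
\end{align}
\end{lemma}

The \emph{potential} of a partial realization $\psi$ with domain $S$ is
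\[
P(\psi)=\sum_Z\mu_S(Z)\,h\bigl(a_\psi(Z),y_S(Z)\bigr).
\]

\begin{lemma}
\label{lem:super}
In the setting of Lemma~\ref{lem:step}, $\E[P(\psi^+)]\le P(\psi)$.
\end{lemma}

\begin{proof}
The distribution $\mu_{\Sp}$ does not depend on the feedback, and it is supported on sets that avoid $v$.
Hence
\begin{align*}
\E[P(\psi^+)]
&=\sum_{Z\not\ni v}\mu_{\Sp}(Z)\,\E\bigl[h\bigl(a_{\psi^+}(Z),y_{\Sp}(Z)\bigr)\bigr]\\
&\le\sum_{Z\not\ni v}\mu_{\Sp}(Z)\,(1-\beta(Z))\,h\bigl(a_\psi(Z),y_S(Z)\bigr)\\
&=\sum_{Z\not\ni v}\mu_S(Z)\,h\bigl(a_\psi(Z),y_S(Z)\bigr)\;\le\;P(\psi).
\end{align*}
The first inequality uses parts (i) and (iii) of Lemma~\ref{lem:step} together with~\eqref{eq:hstep}.
The equality after it is part (ii), and the last inequality uses $h\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the empty partial realization we have $a=0$ and $y=1$ for every $Z$, so its potential is $e-2$.
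Since $\pi$ is deterministic, it reaches a given $\psi$ in its decision tree exactly when $\Phi\sim\psi$.
Thus Lemma~\ref{lem:super} applies at each of its at most $n$ steps.
If $\Psi$ is the final partial realization, then $\E[P(\Psi)]\le e-2$.

On the other hand, \eqref{eq:hlow} and Lemma~\ref{lem:rep} give, for every $\psi$ with domain $S$,
\[
P(\psi)\ge\Pr[t\in\Gamma(S,\Phi)\mid\Phi\sim\psi]+e\,(1-\sigma_t(S))-2.
\]
Average this over $\psi=\Psi$.
The set $\dom(\Psi)$ has the same law as the set selected by $\cW(\pi)$, so
\[
e-2\ge\sigma_t(\pi)+e\,\bigl(1-\sigma_t(\cW(\pi))\bigr)-2.
\]
This is the first claim.
If $\pi$ is feasible for $\cF$, then $\cW(\pi)$ selects a member of $\cF$ almost surely.
Summing over $t$ then gives $\sigma(\pi)\le e\cdot\OPT_N(G,\cF)$.
\end{proof}

The analysis of \citet{PC19} gives each seed a second chance to activate its neighbors.
In our notation, two independent chances both miss $Z$ with probability $y^2$.
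The function $(1+a)y^2$ also satisfies~\eqref{eq:hstep}, and it is at least $a+4y-3$, so using it in place of $h$ recovers their factor $4$.

\subsection{Lower Bounds}
\label{sec:lower}

The constant in Theorem~\ref{thm:upper} cannot be improved by any choice of non-adaptive solution.

\begin{theorem}
\label{thm:lower}
For every $\epsilon>0$ there are an IC instance $G$ on a directed acyclic graph and a tree routing constraint $\cF$ such that, with myopic feedback, $\OPT_A(G,\cF)\ge(e-\epsilon)\,\OPT_N(G,\cF)$.
Hence the myopic adaptivity gap under general constraints is exactly $e$, both for the IC model and for the class of all triggering models.
\end{theorem}

\begin{proof}[Proof sketch]
We arrange candidate seeds $v_1,v_2,\dots$ along a road.
Each $v_i$ has one edge, which is live with probability $1/(m+1)$ and which leads to the next $m$ candidates.
The last candidates lead to a heavy target.
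The policy selects the candidates in order until it sees a live edge.
It becomes less likely to get to $v_i$ as $i$ grows, but $v_i$ becomes more valuable at the same rate, so all positions contribute comparably to its value.
In an independent realization, $v_i$ is useful only if the previous $m$ candidates all fail, which has probability about $1/e$.
We let the length of the road grow with the non-adaptive value of each prefix, and share one budget among many copies.
Appendix~\ref{app:lower} has the full proof.
\end{proof}

Under a cardinality constraint, we can go beyond the lower bound $e/(e-1)$ of~\cite{PC19} if general triggering sets are allowed.

\begin{theorem}
\label{thm:card}
Over all triggering instances with cardinality constraints, the myopic adaptivity gap is at least $2$ and at most $e$.
\end{theorem}

\begin{proof}[Proof sketch]
Each target responds to exactly one of $m$ options, chosen uniformly, and a seed tries a bounded number of target--option pairs.
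An adaptive policy needs about $m/2$ trials per target to activate all targets.
The same number of non-adaptive trials activates about half of them.
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Two Hops of Feedback}
\label{sec:twohop}

Under \emph{two-hop feedback}, selecting $v$ reveals $\Phi(v)$ and also $\Phi(w)$ for every $w\in\Phi(v)$.
As before, a policy may select a node that is already active, and it receives this feedback when it does.
The next result uses that possibility.

\begin{theorem}
\label{thm:twohop}
For infinitely many $n$ there are an $n$-node IC instance and a tree routing constraint for which, with two-hop feedback, $\OPT_A/\OPT_N=\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}[Proof sketch]
We use a tree of height $d$ whose edges point to the root and are rarely live.
The policy activates a node by recursively activating its children until one of them has a live edge.
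It then seeds that child in order to see one edge further.
These extra seeds are cheap, since they are needed only after a rare success.
The policy activates the root with constant probability, while every set within the budget does so with probability $O(1/d)$.
See Appendix~\ref{app:twohop}.
\end{proof}

\section{Greedy and Other Non-Adaptive Algorithms}
\label{sec:alg}

Theorem~\ref{thm:upper} turns guarantees against the non-adaptive optimum into guarantees against the adaptive optimum.
\emph{Greedy} repeatedly adds a node of largest expected marginal gain.
\emph{Adaptive greedy} does the same, with the expectation conditioned on the feedback seen so far.
We assume oracle access to these expectations and to $\sigma$.

\begin{corollary}
\label{cor:alg}
In every triggering model with myopic feedback, an $\alpha$-approximation of $\OPT_N(G,\cF)$ is an $(\alpha/e)$-approximation of $\OPT_A(G,\cF)$.
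In particular:
\begin{enumerate}
\item[(i)] under a cardinality constraint, greedy and adaptive greedy both achieve at least $\frac1e(1-\frac1e)>0.232$ of $\OPT_A$;
\item[(ii)] under a matroid constraint or a knapsack constraint, for every fixed $\epsilon>0$, a polynomial-time non-adaptive algorithm achieves at least $\frac1e(1-\frac1e)-\epsilon$ of $\OPT_A$ in expectation.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is immediate from Theorem~\ref{thm:upper}.
The function $\sigma$ is monotone and submodular, because $|\Gamma(\cdot,\Phi)|$ is a coverage function for every $\Phi$.
For such functions, greedy is a $(1-1/e)$-approximation under a cardinality constraint~\cite{NWF78}.
Polynomial-time $(1-1/e-\epsilon)$-approximations exist under a matroid constraint (in expectation)~\cite{CCPV11} and under a knapsack constraint~\cite{Svi04}.

For adaptive greedy we recall the argument of~\cite{PC19,CPST20}.
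Let $S^*$ be an optimal set of $k$ seeds, and let $U_i$ be the expected spread of the first $i$ seeds of adaptive greedy.
Given $\psi$, the next seed gains at least the average marginal gain of the nodes of $S^*$.
By monotonicity and submodularity of $|\Gamma(\cdot,\Phi)|$, this average is at least
$\frac1k\E\bigl[|\Gamma(S^*,\Phi)|-|\Gamma(\dom(\psi),\Phi)|\;\big|\;\Phi\sim\psi\bigr]$.
Averaging over $\psi$ gives $U_{i+1}-U_i\ge(\sigma(S^*)-U_i)/k$, and so $U_k\ge(1-1/e)\sigma(S^*)$.
\end{proof}

For the IC model with a cardinality constraint, the ratio $\frac12(1-\frac1e)$ of~\cite{DPV21} is better than (i).
The corollary is useful for the other diffusion models and constraints.

\section{Conclusion and Future Work}

Over all constraints, myopic feedback is worth a factor of exactly $e$, in the IC model and in the class of all triggering models.
Several questions remain.
First, the exact gap under a cardinality constraint is open.
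The bounds here and in~\cite{PC19} place it in $[e/(e-1),e]$ for the IC model and in $[2,e]$ for triggering models.
Second, Theorem~\ref{thm:lower} does not show that $e$ is tight for the LT model alone.
Third, our proof needs a distribution over reverse reachable sets, which general submodular threshold models need not have.
It would be interesting to know whether the bound $e$ holds for those models.

\begin{thebibliography}{99}

\bibitem[Asadpour and Nazerzadeh(2016)]{AN16}
A.~Asadpour and H.~Nazerzadeh.
Maximizing stochastic monotone submodular functions.
\emph{Management Science}, 62(8), 2016.

\bibitem[Borgs et~al.(2014)]{BBCL14}
C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier.
Maximizing social influence in nearly optimal time.
In \emph{SODA}, 2014.

\bibitem[Bradac et~al.(2019)]{BSZ19}
D.~Bradac, S.~Singla, and G.~Zuzic.
(Near) optimal adaptivity gaps for stochastic multi-value probing.
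In \emph{APPROX/RANDOM}, 2019. arXiv:1902.01461.

\bibitem[Calinescu et~al.(2011)]{CCPV11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Chen and Peng(2019)]{CP19}
W.~Chen and B.~Peng.
On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback.
In \emph{ISAAC}, 2019. arXiv:1907.01707.

\bibitem[Chen et~al.(2020)]{CPST20}
W.~Chen, B.~Peng, G.~Schoenebeck, and B.~Tao.
Adaptive greedy versus non-adaptive greedy for influence maximization.
In \emph{AAAI}, 2020. arXiv:1911.08164.

\bibitem[D'Angelo et~al.(2021)]{DPV21}
G.~D'Angelo, D.~Poddar, and C.~Vinci.
Improved approximation factor for adaptive influence maximization via simple greedy strategies.
In \emph{ICALP}, 2021. arXiv:2007.09065.

\bibitem[D'Angelo et~al.(2023)]{DPV23}
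G.~D'Angelo, D.~Poddar, and C.~Vinci.
Better bounds on the adaptivity gap of influence maximization under full-adoption feedback.
\emph{Artificial Intelligence}, 2023. arXiv:2006.15374.

\bibitem[de~Azevedo and Hennebelle(2026)]{AH26}
G.~de~Azevedo and U.~Hennebelle.
Adaptivity gaps for influence maximization: Percolation and depletion.
arXiv:2611.39973, 2026.

\bibitem[Golovin and Krause(2011)]{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42, 2011. Revised version: arXiv:1003.3967.

\bibitem[Gupta et~al.(2016)]{GNS16}
A.~Gupta, V.~Nagarajan, and S.~Singla.
Algorithms and adaptivity gaps for stochastic probing.
In \emph{SODA}, 2016.

\bibitem[Gupta et~al.(2017)]{GNS17}
A.~Gupta, V.~Nagarajan, and S.~Singla.
Adaptivity gaps for stochastic probing: Submodular and XOS functions.
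In \emph{SODA}, 2017. arXiv:1608.00673.

\bibitem[Kempe et~al.(2003)]{KKT03}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In \emph{KDD}, 2003.

\bibitem[Lyons(1992)]{Lyo92}
R.~Lyons.
Random walks, capacity and percolation on trees.
\emph{Annals of Probability}, 20(4), 1992.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14, 1978.

\bibitem[Peng and Chen(2019)]{PC19}
B.~Peng and W.~Chen.
Adaptive influence maximization with myopic feedback.
In \emph{NeurIPS}, 2019. arXiv:1905.11663.

\bibitem[Sviridenko(2004)]{Svi04}
M.~Sviridenko.
A note on maximizing a submodular set function subject to a knapsack constraint.
\emph{Operations Research Letters}, 32(1), 2004.

\bibitem[Tang(2019)]{Tang19}
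S.~Tang.
Price of dependence: Stochastic submodular maximization with dependent items.
arXiv:1905.09719, 2019.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proofs of Section~\ref{sec:upper}, Upper Bound}
\label{app:upper}

We use the following fact twice.
If $\psi$ has domain $S$, then $\{\Phi\sim\psi\}$ is the intersection, over $w\in V$, of the events
\[
T_w\cap S=\{v\in S:w\in\psi(v)\}.
\]
So the triggering sets remain independent given $\Phi\sim\psi$.
For $w\notin D(\psi)$ the event is $T_w\cap S=\emptyset$.
Hence $q_w(S)>0$, and the conditional law of $T_w$ is the law of $T_w^S$.

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Write $D=D(\psi)$.
Call a directed path \emph{good} if it starts in $D$, ends at $t$, and has no other node in $D$.
If $t\in D$, the path consisting of $t$ alone is good.

Suppose that $\Phi\sim\psi$.
Since $t\notin S$, any live path from $S$ to $t$ has a second node, and that node lies in $D$.
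The part of the path starting from its last node in $D$ is good.
Conversely, all nodes of $D$ are active.
So $t\in\Gamma(S,\Phi)$ if and only if $\Phi$ contains a good path.
Likewise, $R^S$ meets $D$ if and only if $H^S$ contains a good path.

Every edge of a good path has its head outside $D$.
The existence of a good path therefore depends only on the triggering sets of the nodes outside $D$.
By the fact above, these have the same joint law in $H^S$ as in $\Phi$ conditioned on $\Phi\sim\psi$.
This proves the first identity.

For the second identity, keep $S$ fixed and average the first over the feedback $\psi$ of $S$.
Each node $w$ then lies outside $D(\psi)$ independently with probability $q_w(S)$.
So $\E[a_\psi(Z)]=1-y_S(Z)$ for every $Z$, and the identity follows from $\sum_Z\mu_S(Z)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We first check that, for every node $w$ and every set $X\not\ni v$,
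\begin{equation}
\label{eq:local}
q_w(\Sp)=(1-\beta_w)\,q_w(S),\qquad
\Pr[T_w^S=X]=(1-\beta_w)\Pr[T_w^{\Sp}=X].
\end{equation}
If $q_w(\Sp)>0$, both identities hold because $T_w^{\Sp}$ has the law of $T_w^S$ conditioned on $v\notin T_w^S$.
If $q_w(S)>0=q_w(\Sp)$, then $\beta_w=1$ and both sides of both identities vanish.
If $q_w(S)=0$, then $q_w(\Sp)=0$, $T_w^S=T_w^{\Sp}=\emptyset$ and $\beta_w=0$, so again both hold.

Part (i) is the product of the first identity over $w\in Z$.

For part (ii), we may assume $t\in Z$, since otherwise both sides are zero.
In a live-edge graph with triggering sets $(X_w)_{w\in V}$, the set of nodes that reach $t$ equals $Z$ if and only if two conditions hold.
First, $X_w\subseteq Z$ for every $w\in Z$.
Second, every node of $Z$ reaches $t$ through the edges given by $(X_w)_{w\in Z}$.
Let $\mathcal{X}$ be the collection of tuples $(X_w)_{w\in Z}$ that satisfy both.
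As $v\notin Z$, no set in such a tuple contains $v$.
By~\eqref{eq:local},
\[
\mu_S(Z)=\sum_{\mathcal{X}}\prod_{w\in Z}\Pr[T_w^S=X_w]
=\prod_{w\in Z}(1-\beta_w)\sum_{\mathcal{X}}\prod_{w\in Z}\Pr[T_w^{\Sp}=X_w]
=(1-\beta(Z))\,\mu_{\Sp}(Z).
\]

For part (iii), note that $D(\psi^+)=D(\psi)\cup\Phi(v)$, which settles the case $a_\psi(Z)=1$.
If $a_\psi(Z)=0$, every $w\in Z$ lies outside $D(\psi)$.
Given $\Phi\sim\psi$, the events $\{v\in T_w\}$ for $w\in Z$ are then independent with probabilities $\beta_w$.
At least one occurs with probability $\beta(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
The value $h(0,1)=e-2$ follows from~\eqref{eq:h}.
Put $z=ey$, so that $z\le e$.
If $z\le1$, then $h(a,y)=0\ge a+z-2$.
If $z>1$, then $0<\ln z\le\min\{z-1,1\}$.
This gives both $h(a,y)\ge0$ and $h(a,y)\ge z-1-(1-a)=a+z-2$, which proves~\eqref{eq:hlow}.

If $(1-\beta)z\le1$, the left side of~\eqref{eq:hstep} is zero and the right side is nonnegative.
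Otherwise $\beta<1$ and $z>1$, and the two sides are
\begin{align*}
\text{left}&=(1-\beta)z-1-(1-\beta)(1-a)\bigl(\ln z+\ln(1-\beta)\bigr),\\
\text{right}&=(1-\beta)z-(1-\beta)-(1-\beta)(1-a)\ln z.
\end{align*}
The left side minus the right side equals $-\beta+(1-a)(1-\beta)\ln\frac1{1-\beta}$.
This is at most zero, because $0\le\ln\frac1{1-\beta}\le\frac{\beta}{1-\beta}$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:lower}, Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $m\ge2$, and set
\[
L=m^2,\qquad\delta=\frac1{m+1},\qquad\rho=1-\delta=m\delta.
\]
A \emph{gadget} has nodes $v_1,\dots,v_L$, $w_1,\dots,w_L$ and a target $t$.
Its edges are:
\begin{itemize}
\item $(v_i,w_i)$ for every $i$, with probability $\delta$;
\item $(w_i,v_j)$ for $i<j\le\min\{i+m,L\}$, with probability $1$;
\item $(w_i,t)$ for $i>L-m$, with probability $1$.
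\end{itemize}
The gadget is acyclic.
Call an index $i$ \emph{open} if $(v_i,w_i)$ is live.
Let $r_i$ be the probability that $w_i$ reaches $t$.
This event depends only on the indices larger than $i$.
Define
\[
g_i=\rho^{i-1}\delta\,r_i,\qquad\lambda_i=\rho^{\min\{m,i-1\}}\delta\,r_i .
\]

\begin{claim}
\label{cl:flat}
With $g=\rho^{L-1}\delta$, we have $g\le g_i\le eg$ for all $i$.
\end{claim}

\begin{proof}
For $i>L-m$ we have $r_i=1$, so $g\le g_i\le\rho^{-m}g\le eg$.

Let $i\le L-m$.
Then $w_i$ reaches $t$ if and only if there is an open $j'\in(i,i+m]$ such that $w_{j'}$ reaches $t$.
In that case, let $j$ be the smallest open index above $i$.
Either $j=j'$ or $(w_j,v_{j'})$ is an edge, so $w_j$ also reaches $t$.
Conditioning on $j=i+u$ therefore gives $r_i=\sum_{u=1}^m\rho^{u-1}\delta\,r_{i+u}$.
Since $\delta=\rho/m$, this is equivalent to $g_i=\frac1m\sum_{u=1}^m g_{i+u}$.
The claim follows by downward induction on $i$.
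\end{proof}

\begin{claim}
\label{cl:prefix}
If $S\subseteq\{v_1,\dots,v_j\}$, then $\sigma_t(S)\le\lambda_1+\dots+\lambda_j$.
\end{claim}

\begin{proof}
Suppose that $S$ activates $t$, and let $i\le j$ be the smallest index such that $v_i$ reaches $t$.
Then $i$ is open and $w_i$ reaches $t$.
None of the $\min\{m,i-1\}$ indices immediately before $i$ is open, since the corresponding node would reach $v_i$ and hence $t$.
These three conditions involve disjoint sets of indices, so they hold together with probability $\lambda_i$.
A union bound over $i$ finishes the proof.
\end{proof}

Place $v_1,\dots,v_L$ on a path starting at the depot, with $v_i$ at distance $\lambda_1+\dots+\lambda_i$.
By Claim~\ref{cl:prefix}, $\sigma_t(S)\le\len(S)$ for every $S\subseteq\{v_1,\dots,v_L\}$.

Consider the myopic policy that selects $v_1,v_2,\dots$ in order, and stops after the first open index or after $v_L$.
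It selects $v_i$ with probability $\rho^{i-1}$.
It activates $t$ exactly when there is a first open index $i$ and $w_i$ reaches $t$.
So its success probability is $A=\sum_i g_i\ge Lg$.
By Claim~\ref{cl:flat}, the expected length of its seed set is
\begin{equation}
\label{eq:ratio}
C=\sum_{i=1}^L\rho^{i-1}\lambda_i=\sum_{i=1}^L\rho^{\min\{m,i-1\}}g_i
\le\rho^mA+m\,eg\le\Bigl(\rho^m+\frac em\Bigr)A .
\end{equation}

It remains to turn this expected length into a hard budget.
Fix $\eta>0$ and integers $K,\omega\ge1$.
Take $K$ disjoint gadgets, each with its own path from a common depot.
Give each target $\omega-1$ new out-neighbors, joined to it with probability $1$.
Set $B=(1+\eta)KC$, and exclude from seeding all nodes other than the copies of the $v_i$.

Lengths add over the gadgets, so a feasible set activates at most $B$ targets in expectation.
Hence
\[
\OPT_N\le\omega B+2LK.
\]
Now run the policy above on the gadgets one after another, halting if the next seed would exceed the budget.
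Without halting, the total length is a sum of $K$ independent, identically distributed, bounded variables of mean $C$.
The probability $\kappa_K$ that it exceeds $B$ thus tends to $0$ as $K\to\infty$.
Each target is activated with probability at least $A-\kappa_K$, so
\[
\frac{\OPT_A}{\OPT_N}\ge\frac{A-\kappa_K}{(1+\eta)C+2L/\omega}.
\]
For fixed $m$, the right side comes arbitrarily close to $A/C$ when $\eta$ is small and $K$ and $\omega$ are large.
By~\eqref{eq:ratio}, $A/C\ge(\rho^m+e/m)^{-1}$, which tends to $e$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, we use the device of~\cite{PC19} of providing one candidate seed for every subset.

Fix integers $m$ and $M$.
There are $M$ targets $t_1,\dots,t_M$, and one source $u_X$ for every $X\subseteq[M]\times[m]$ with $1\le|X|\le m^2$.
Sources have empty triggering sets.
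Target $t_j$ independently draws $s_j$ uniformly from $[m]$, and its triggering set is $\{u_X:(j,s_j)\in X\}$.
The budget is
\[
k=m+\left\lceil\frac{M(m+2)}{2m^2}\right\rceil .
\]
A target has spread $1$, and a source has spread at most $1+m^2/m=1+m$.
By subadditivity, $\OPT_N\le k(m+1)$.

The adaptive policy works in phases $s=1,\dots,m$, and halts if it has used $k$ seeds.
In phase $s$, it takes the pairs $(j,s)$ for which $t_j$ is still inactive, splits them into as few groups of size at most $m^2$ as possible, and selects the corresponding sources.
Myopic feedback shows which targets become active.
Target $t_j$ takes part in exactly $s_j$ phases, so at most $m+\sum_j s_j/m^2$ seeds are needed to activate all targets.
Since $\E[s_j]=(m+1)/2$, this is at most $k$ with probability tending to $1$ as $M\to\infty$.
Thus $\OPT_A\ge(1-o(1))M$, and the gap is at least $2m^2/((m+1)(m+2))$.
Let $m\to\infty$.
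\end{proof}

\section{Missing Proof of Section~\ref{sec:twohop}, Two Hops of Feedback}
\label{app:twohop}

\begin{proof}[Proof of Theorem~\ref{thm:twohop}]
Fix an integer $d\ge10$, and set $p=d^{-2}$ and $b=d^3$.
Then $(1-p)^b\le e^{-d}\le p$ and $(1-p)^{-d}\le2$.
Take a complete $b$-ary tree of height $d$, in which each non-root node has an edge of probability $p$ to its parent.
Let $\ell(w)$ be the height of $w$, so that the leaves have height $0$ and the root $t$ has height $d$.
The tree has $n_0\le2d^{3d}$ nodes.
Give $t$ another $dn_0$ out-neighbors, joined to it with probability $1$ and excluded from seeding.

For a set $S$ of tree nodes, let $\bar S$ consist of the nodes of $S$ and their ancestors, and define
\[
\len(S)=\sum_{w\in\bar S}4\,p^{\,d-\ell(w)}+\sum_{w\in S}(\ell(w)+1)^2\,p^{\,d-\ell(w)}.
\]
This is a tree routing cost.
To see this, take a copy of the tree with the depot attached above its root, and give the edge above the copy of $w$ length $4p^{d-\ell(w)}$.
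Then place $w$ at the end of a pendant edge of length $(\ell(w)+1)^2p^{d-\ell(w)}$ attached to its copy.
The budget is $B=14d$.

The first claim is an elementary bound in the spirit of the conductance bounds for percolation on trees~\cite{Lyo92}.

\begin{claim}
\label{cl:twohopN}
Every feasible set $S$ satisfies $\sigma_t(S)\le28/d$.
\end{claim}

\begin{proof}
Let $p'=p/(1-p)$ and $U_w=(\ell(w)+1)^2\sigma_w(S)$.
We show that for every tree node $w$,
\begin{equation}
\label{e:rec}
U_w\le p'\sum_{c\text{ child of }w}U_c+4\,\I\{w\in\bar S\}+(\ell(w)+1)^2\,\I\{w\in S\}.
\end{equation}
This is clear if $w\notin\bar S$ or $w\in S$.
Otherwise $\ell=\ell(w)\ge1$.
Put $z=p'\sum_c\sigma_c(S)$.
The subtrees of the children are independent, and $1-x\ge e^{-x/(1-p)}$ for $x\in[0,p]$, so
\[
\sigma_w(S)=1-\prod_c\bigl(1-p\,\sigma_c(S)\bigr)\le1-e^{-z}.
\]
For $\alpha\in(0,1)$, the maximum of $1-e^{-z}-\alpha z$ over $z\ge0$ is $1-\alpha+\alpha\ln\alpha\le(1-\alpha)^2$.
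Take $\alpha=\ell^2/(\ell+1)^2$, so that $1-\alpha\le2/(\ell+1)$.
Then $U_w\le\ell^2z+4=p'\sum_cU_c+4$, which proves~\eqref{e:rec}.

Expanding~\eqref{e:rec} from the root down gives $(d+1)^2\sigma_t(S)\le(1-p)^{-d}\len(S)\le28d$.
\end{proof}

\begin{claim}
\label{cl:twohopA}
Some feasible policy with two-hop feedback activates $t$ with probability at least $1/2$.
\end{claim}

\begin{proof}
We define a procedure $\mathrm{Act}(w)$.
When it returns, $w$ is active and, if $w\ne t$, the status of the edge from $w$ to its parent is known.
If $w$ is a leaf, the procedure selects $w$.
Otherwise it calls $\mathrm{Act}(c)$ on the children $c$ of $w$ in a fixed order, until it finds one whose edge to $w$ is live.
It then selects that child, unless it has been selected already.
Since $w\in\Phi(c)$, the two-hop feedback of $c$ includes the edge leaving $w$.
If no child has a live edge, the procedure selects $w$.

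Run $\mathrm{Act}(t)$ without a budget, and let $S$ be the selected set.
The procedure is called on every node of $\bar S$.
It is called on $w$ exactly when all earlier siblings of $w$, and all earlier siblings of its ancestors, have blocked edges to their parents.
So the expected number of calls at height $\ell$ is at most
\[
\Bigl(\sum_{i\ge0}(1-p)^i\Bigr)^{d-\ell}=p^{-(d-\ell)}.
\]
A non-leaf $w$ on which the procedure is called is selected only if its edge to its parent is live or all $b$ edges from its children are blocked.
This event is independent of the call, and it has probability at most $2p$.
Therefore
\[
\E[\len(S)]\le4(d+1)+1+2p\sum_{\ell=1}^d(\ell+1)^2\le4d+5+\frac{2(d+1)^2}{d}\le6d+10\le7d .
\]
By Markov's inequality, $\len(S)\le B$ with probability at least $1/2$.
The policy that follows $\mathrm{Act}(t)$ and halts before exceeding the budget is feasible, and it activates $t$ on this event.
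\end{proof}

Claim~\ref{cl:twohopN} gives $\OPT_N\le n_0+dn_0\cdot28/d=29n_0$, and Claim~\ref{cl:twohopA} gives $\OPT_A\ge dn_0/2$.
The ratio is thus at least $d/58$.
The instance has $n=(d+1)n_0\le2(d+1)d^{3d}$ nodes, so $d=\Omega(\log n/\log\log n)$.
\end{proof}

\end{document}
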